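\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pf}{\noindent\underline{proof.} }
\newcommand{\En}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{On the determinants of stationary Gaussian Hankel matrices:\\
a strong Szeg\H{o} theorem and a central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We study the determinant of the $p\times p$ Hankel matrix of a real or
circular complex stationary Gaussian sequence with a smooth positive spectral
density $w$. Its log-modulus is shown to be asymptotically normal, with a
variance proportional to $p$ which does not depend on $w$. In spite of these
large fluctuations, the effect of $w$ is computed with an error tending to
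zero: replacing white noise by noise of density $w$ shifts the log-modulus,
in law and in mean, by the logarithm of the Toeplitz determinant with symbol
$\sqrt w$. For complex noise this gives, off the unit circle, a closed
asymptotic form of the logarithmic potential and of the condensed density of
the associated Hankel pencil.

{\it Key words:} random determinants, Hankel pencils, strong Szeg\H{o}
theorem, condensed density

\section*{Introduction}

Let $(a_k)$ be a centered stationary Gaussian sequence with spectral density
$w$, so that
$$E[a_j\bar a_k]=\frac1{2\pi}\int_0^{2\pi}e^{i(j-k)\theta}w(\theta)\,d\theta .$$
Two cases are treated together. In the {\it complex case} $E[a_ja_k]=0$. In
the {\it real case} the $a_k$ are real and $w$ is even. White noise
corresponds to $w=1$. Consider the Hankel matrices and the log-determinant
$$U_0=[a_{j+k}]_{j,k=0}^{p-1},\qquad U_1=[a_{j+k+1}]_{j,k=0}^{p-1},\qquad
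L_p(w)=\log|\det U_0|^2 .$$
Reversing the columns turns $U_0$ into a nonsymmetric Toeplitz matrix, so the
results on $L_p(w)$ apply to these matrices as well.

The roots of $P(z)=\det(U_1-zU_0)$ are the poles of a Pad\'e approximant to
the $Z$-transform of the data. Their expected normalized counting measure is
the condensed density \cite{ham,bar12}
$$h_p=\frac1{4\pi}\Delta u_p,\qquad u_p(z)=\frac1pE\log|P(z)|^2 .$$
In the complex case the sequence $a_{k+1}-za_k$ has density
$|e^{i\theta}-z|^2w$, hence
\begin{equation}\label{pot}
p\,u_p(z)=E\,L_p(|e^{i\theta}-z|^2w).
\end{equation}
The study of the pencil thus rests on two questions: what is the distribution
of $L_p(w)$, and how does it depend on $w$? The second one needs a very
precise answer. A single root changes $pu_p$ by an amount of order one, so the
roots far from the unit circle, which can be mistaken for damped exponentials,
are visible only if $EL_p(w)$ is known up to $o(1)$.

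Barone \cite{bar12} approached these questions by factoring the determinant
through the $QR$ decomposition and replacing the factors by gamma variables,
whose parameters are estimated from the data. For independent standard entries
the gamma law is exact \cite{bart}, and the log-determinant is asymptotically
normal with variance of order $\log p$; see \cite{nv} for general entries. No
such decomposition is available for $U_0$. (There is one for Hankel matrices of
uniformly distributed moment sequences \cite{dt}, a different model.) The
approximation of Gaussian matrices by free ones \cite{bbvh} does not apply
either, since the entries are too strongly correlated. For random Hankel and
Toeplitz matrices one knows the limiting spectral distribution \cite{bdj} and
the fluctuations of polynomial linear statistics \cite{cha,lsw}, but these do
not control the logarithm. The clustering of the roots of $P$ at the unit
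circle is studied in \cite{bar05,bar13}, and numerically in \cite{bp}.

We answer both questions when $w$ is positive and $C^\infty$. Let $c_k$ be the
Fourier coefficients of $\log w$. The main result, Theorem \ref{szego}, is that
the colored and the white noise can be coupled so that
\begin{equation}\label{main}
L_p(w)-L_p(1)-pc_0\ \longrightarrow\ \frac12\sum_{k\ge1}k|c_k|^2\qquad\mbox{in }L^1 .
\end{equation}
By the classical strong Szeg\H{o} theorem \cite{dik}, this says that coloring
the noise multiplies $|\det U_0|$ by the deterministic Toeplitz determinant with
symbol $\sqrt w$. Theorem \ref{clt} gives the distribution itself:
$$\frac{L_p(w)-p(\log p+\kappa+c_0)}{\sqrt p}\ \Longrightarrow\ N(0,\nu\tau^2).$$
Here $\kappa$ and $\tau^2\ge1/2$ are absolute constants, which we do not
evaluate, and $\nu=1$ in the complex case, $\nu=2$ in the real case. The same
limit holds when a fixed sum of damped or undamped exponentials (real in the
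real case) is added to the data. Thus (\ref{main}) identifies a term of order
one under fluctuations of order $\sqrt p$. To our knowledge both results are
new. For complex noise without signal, (\ref{pot}) and (\ref{main}) give the
condensed density off the unit circle (Theorem \ref{cond}).

The proof of (\ref{main}) uses a change of variable on the circle of size $1/p$.
This device goes back to Johansson's proof of Szeg\H{o}'s theorem \cite{joh}.
Absorbing it in the law of the disorder is similar to the statistical tilt
symmetry of \cite{svbo}. The difficulty here is that the symbol is a white
noise, so that the Coulomb gas behind the determinant is not a positive measure
and the usual estimates of the remainder fail. We replace them by a bound on the
number of zeros of the determinant as an analytic function of the symbol. The
central limit theorem comes from an approximate additivity in $p$. It rests on a
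low rank property of the Dirichlet kernel, of the kind used in \cite{kar}.

Section 1 contains the notation and a bound on the smallest singular value.
The strong Szeg\H{o} theorem is proved in Section 2 and the central limit
theorem in Section 3. Section 4 applies them to the pencil, and gives an exact
formula for finite $p$.

\section{Preliminaries}

We write $\omega=e^{i\theta}$, $\int f$ for the mean of $f$ over the circle, and
$\hat f(k)=\int f\omega^{-k}$. The conjugate function $\tilde f$ has
coefficients $-i\,\mathrm{sgn}(k)\hat f(k)$, and
$$\En(f)=\sum_{k\ge1}k|\hat f(k)|^2 .$$
Singular values $s_1\ge s_2\ge\dots$ are in decreasing order, and $p\ge2$.

A sequence $(a_k)_{k\in\mathbb Z}$ is identified with the distribution
$T(f)=\sum a_k\hat f(k)$. For every $T$ that we use,
$|T|=\sup_k|a_k|/(1+|k|)$ is almost surely finite. For smooth $g$, $gT$ is the
distribution $f\mapsto T(gf)$. Put
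$$H(T)=[T(\omega^{j+k})]_{j,k=0}^{p-1},\quad Z(T)=\det H(T),\quad
\Lambda(T)=\max\{p,|T|,\|H(T)^{-1}\|\}.$$
We call $T$ a {\it noise with density $w$} if $(a_k)$ is as in the
Introduction, and we denote a white noise by $W$. Then
$E[W(f)\overline{W(g)}]=\int f\bar g$. Hence $gW$ is a noise with density
$|g|^2$, provided in the real case that $g$ has real Fourier coefficients.

Let $\varphi$ be an increasing diffeomorphism of the circle and $\chi$ a smooth
real function, both odd in the real case. The operator
\begin{equation}\label{unit}
Of=e^{i\chi}\sqrt{\varphi'}\;f\circ\varphi
\end{equation}
is unitary on $L^2$, and in the real case it preserves the functions with real
Fourier coefficients. Therefore $W\circ O$ is again a white noise.

\begin{lemma}\label{small}
Let $T$ be a noise with density $w\ge b^2>0$ and let $M$ be a deterministic
symmetric matrix, real in the real case. Then
$$Prob\{s_p(M+H(T))\le t\}\le 8p^2t/b .$$
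\end{lemma}

\pf In law, $T$ is the sum of $bW$ and an independent noise. Conditioning on the
latter and rescaling, we can assume $T=W$ and $b=1$. Then $Y=M+H(W)$ is an affine
function of at most $4p$ independent real variables $x_i$ with densities bounded
by $1$. The function $s=s_p(Y)$ is Lipschitz. It is almost surely positive,
because $\det Y$ contains the monomial $\pm a_{p-1}^p$.

Since $Y$ is symmetric, Takagi's factorization gives a unit vector $e$ with
$Ye=s\bar e$. In the real case $e$ can be taken real or purely imaginary. For a
perturbation $D$,
$$s_p(Y+D)\le\|(Y+D)e\|=s+\re(e^TDe)+O(\|D\|^2).$$
So, where $s$ is positive and differentiable, its differential is
$D\mapsto\re(e^TDe)$. If $D=[d_{j+k}]$, then $e^TDe$ is the pairing of $(d_k)$
with the coefficients of $e(\omega)^2$, where $e(\omega)=\sum e_j\omega^j$. It
follows that
$$\sum_i|\partial_is|\ge|\nabla s|=\Big(\int|e(\omega)|^4\Big)^{1/2}\ge1 .$$
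Fix all the variables but $x_i$. For all but finitely many $r$,
$\det(YY^*-r^2)$ is a nonzero polynomial in $x_i$ of degree at most $2p$, so the
equation $s=r$ has at most $2p$ solutions. By the area formula
$\int_{\{s\le t\}}|\partial_is|\,dx_i\le2pt$. Hence
$Prob\{s\le t\}\le\sum_iE[1_{\{s\le t\}}|\partial_is|]\le8p^2t$. $\Box$

\medskip
In particular, if $b^2\le w\le b^{-2}$, then
\begin{equation}\label{tail}
Prob\{\Lambda(T)\ge p^2t/b\}\le C/t,\qquad t\ge1 .
\end{equation}

\begin{lemma}\label{inter}
Let $A,A'$ be $n\times n$ matrices with singular values in
$[\Lambda^{-1},\Lambda]$. If $s_{j+r}(A)\le s_j(A')+\delta$ for
$1\le j\le n-r$, then
$$\log|\det A|-\log|\det A'|\le2r\log\Lambda+n\log(1+\delta\Lambda).$$
\end{lemma}

\pf We have $s_{j+r}(A)/s_j(A')\le1+\delta\Lambda$. At most $r$ singular values
of each matrix are left over. $\Box$

\section{Closed form of the dependence on the spectral density}

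Fix a small $\varepsilon>0$ and let $N=\lceil p^\varepsilon\rceil$. In this
section $p$ is large. We write $A\prec B$, or $A=O_\prec(B)$, if
$|A|\le CN^aB$, where the exponent $a$ is an absolute constant and $C$ may depend
on $\varepsilon$ and $w$. Only finitely many exponents occur, and $\varepsilon$
is so small that $N^a\le p^{1/100}$ for all of them.

With $\mu_k=(1+|k|)^2e^{|k|/N}$ we use the norms
$$\|f\|_s=\sum_k(1+|k|)^se^{|k|/N}|\hat f(k)|,\qquad
\|f\|_*=\Big(\sum_k\mu_k^2|\hat f(k)|^2\Big)^{1/2}.$$
Each $\|\cdot\|_s$, $s\ge0$, is a Banach algebra norm, and
$\|f\|_0\le2\|f\|_*\le2\|f\|_2$.

We first show that multiplying the symbol by $e^g$ cannot increase the
determinant much.

\begin{lemma}\label{growth}
If $H(T)$ is invertible and $g$ is a complex function with $\hat g(0)=0$, then
$$\log|Z(e^gT)/Z(T)|\le CN\left(\log^2\Lambda(T)+\|g\|_0^2\right).$$
\end{lemma}

\pf Split $g=g_++g_-$ into positive and negative frequencies. For $0\le j,k<p$,
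let $\pi_j$ be the part of $\omega^je^{-g_+}$ with frequencies $<p$, and let
$\pi'_k$ be the part of $\omega^ke^{-g_-}$ with frequencies $\ge0$. Both families
come from $1,\dots,\omega^{p-1}$ by triangular changes of basis with unit
diagonal. Hence $Z(e^gT)=\det[T(e^g\pi_j\pi'_k)]$. Moreover
$$e^{g_+}\pi_j=\omega^j(1+\rho_j),\qquad e^{g_-}\pi'_k=\omega^k(1+\rho'_k),$$
where $\rho_j$ has only frequencies $\ge p-j$, $\rho'_k$ has only frequencies
$\le-k-1$, $\|\rho_j\|_0\le e^{2\|g_+\|_0}$ and $\|\rho'_k\|_0\le e^{2\|g_-\|_0}$.
Thus $Z(e^gT)=\det(H(T)+D)$ with
$$D_{jk}=T\big(\omega^{j+k}(\rho_j+\rho'_k+\rho_j\rho'_k)\big).$$
Now $|T(f)|\le|T|\sum(1+|l|)|\hat f(l)|$, the last sum is submultiplicative in
$f$, and $1+|l|\le2Ne^{|l|/2N}$. So if $p-j\ge r$ and $k+1\ge r$, we get
$$|D_{jk}|\le16pN^2|T|\,e^{2\|g\|_0}e^{-r/2N}.$$
This leaves out $r-1$ rows and $r-1$ columns. Therefore
$s_{2r-1}(H(T)^{-1}D)\le Ke^{-r/2N}$ with $K=16\Lambda(T)^6e^{2\|g\|_0}$. Since
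$|\det(I+A)|\le\prod(1+s_j(A))$,
$$\log|Z(e^gT)/Z(T)|\le2\sum_{r\ge1}\log(1+Ke^{-r/2N})\le CN\log^2K.\quad\Box$$

The growth bound limits the number of zeros of the determinant on any complex
curve of symbols. So there is a symbol near which the determinant is almost
constant with high probability. One such symbol will be enough.

\begin{lemma}\label{flat}
There is a deterministic function $x$, depending on $p$, with real Fourier
coefficients, $\hat x(0)=0$ and $\|x\|_0\le C$, such that $S=e^xW$ has the
following properties outside an event of probability $O_\prec(p^{-1/4})$:
$\Lambda(S)\le p^4$, and
\begin{equation}\label{flateq}
|Z(e^gS)/Z(S)-1|\prec p^{1/4}\|g\|_*
\end{equation}
simultaneously for all complex $g$ with $\hat g(0)=0$ and $\|g\|_*\le p^{-1/3}$.
\end{lemma}

\pf We choose $x$ at random. Let
$$x=\sum_{l\ne0}\gamma_l\,\omega^l/\mu_l,\qquad y=\sum_{l\ne0}\gamma'_l\,\omega^l/\mu_l ,$$
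where $\gamma_l,\gamma'_l$ are independent standard real Gaussians, independent
of $W$. The entire function
$$F(t)=Z(e^{x\cos t+y\sin t}W)$$
has a law which is invariant under real translations of $t$.

Let $\Omega$ be the event that $\|x\|_0,\|y\|_0\le\log p$ and
$\Lambda(S)\le p^4$. Since $Ee^{\|x\|_0}\le C$, (\ref{tail}) gives
$Prob(\Omega^c)\le C/p$. By Lemma \ref{growth} there is $\beta=CN\log^2p$ such
that, on $\Omega$,
\begin{equation}\label{beta}
|F(t)/F(0)|\le e^\beta\ \ (|t|\le4),\qquad
|Z(e^gS)/Z(S)|\le e^\beta\ \ (\hat g(0)=0,\ \|g\|_0\le1).
\end{equation}
By Jensen's formula $F$ then has at most $2\beta$ zeros in $|t|\le2$. Put
$\rho=p^{-1/4}$. The probability that $F$ has a zero within distance $\rho$ of a
real point $t$ does not depend on $t$. Averaging over $t\in[0,1]$ shows that it
is at most $4\beta\rho+C/p$.

Let $\Omega'$ be the part of $\Omega$ where $F$ has no zero in $|t|<\rho$. On
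$\Omega'$, Harnack's inequality for $\beta-\log|F(t)/F(0)|$ gives
$|F(t)/F(0)|\le e$ for $|t|\le\rho/2\beta$. So the Taylor coefficients $q_k$ of
$F/F(0)$ at $0$ satisfy
\begin{equation}\label{qk}
|q_k|\le e\,(2\beta/\rho)^k\qquad\mbox{on }\Omega' .
\end{equation}
By Markov's inequality, $Prob(\Omega'\,|\,W,x)\ge1/2$ outside a set of pairs
$(W,x)$ of probability $O_\prec(p^{-1/4})$. We prove (\ref{flateq}) for each
such pair, with expectations now taken over $y$ only.

Expand $Z(e^gS)/Z(S)=1+\sum_{k\ge1}Q_k(g)$, with $Q_k$ homogeneous of degree
$k$. Then $q_k$ is a polynomial of degree at most $k$ in $y$, and its part of
degree $k$ is $Q_k(y)$. The Carbery--Wright inequality \cite[Theorem 8]{cw}
states that a real or complex polynomial $q$ of degree at most $k$ in Gaussian
variables satisfies
$$Prob\{|q|\le\alpha\}\le Ck\,(\alpha/\|q\|_{L^2})^{1/k},$$
with $C$ absolute. It applies to $q_k$ by truncating the series for $y$ and
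passing to the limit. With (\ref{qk}) it gives
$\|q_k\|_{L^2}\le(Ck\beta/\rho)^k$.

Write $g=\sum g_l\omega^l/\mu_l$ and
$\partial_g=\sum g_l\,\partial/\partial\gamma'_l$. Then
$\partial_g^kq_k=k!\,Q_k(g)$. By Gaussian integration by parts this constant
equals $E[q_kV_k]$, where $V_k$ is the $k$-th Wick power of $\sum g_l\gamma'_l$.
Since $E|V_k|^2=k!\,\|g\|_*^{2k}$, we obtain
$$|Q_k(g)|\le(Ck\beta\|g\|_*/\rho)^k .$$
We use this for $k\le\beta$. For $k>\beta$, (\ref{beta}) and Cauchy's estimate
give $|Q_k(g)|\le e^\beta\|g\|_0^k\le(2e\|g\|_*)^k$. In both cases
$|Q_k(g)|\le(C\beta^2p^{1/4}\|g\|_*)^k$, and summing over $k$ proves
(\ref{flateq}).

Finally $\|x\|_0\le C$ with probability at least $1/2$. By Fubini's theorem some
such $x$ has an exceptional event of probability $O_\prec(p^{-1/4})$. $\Box$

\medskip
The next lemma is a deterministic identity. It shows that a change of variable
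of size $1/p$ acts on the determinant as a multiplier of size one, followed by
an average over multipliers of size about $p^{-1/2}$.

\begin{lemma}\label{change}
Let $\psi$ be real with $\hat\psi(0)=0$ and $\|\psi\|_5\prec1$, and let
$\|g\|_2\prec1$. Put $\varphi(\theta)=\theta+\psi(\theta)/p$. There are a number
$d$, a function $b$ and a centered Gaussian random function $\eta$, with
$\hat b(0)=\hat\eta(0)=0$ and
$$d=p\hat g(0)-\En(\psi)+O_\prec(p^{-1}),\quad
\|b-(g-\hat g(0)+i\psi-\tilde\psi)\|_2\prec p^{-1},\quad
E\|\eta\|_*^2\prec p^{-1},$$
such that for every $S$ with $|S|<\infty$ the distribution
$T(f)=S(e^g\,f\circ\varphi)$ satisfies
\begin{equation}\label{hs}
Z(T)=e^d\,E_\eta\,Z(e^{b+\eta}S).
\end{equation}
\end{lemma}

\pf For two angles $\theta_1,\theta_2$ put $\psi_j=\psi(\theta_j)$,
$\delta=(\psi_1-\psi_2)/2p$ and
$$J=(\psi_1-\psi_2)\cot\frac{\theta_1-\theta_2}2 .$$
We work in the algebra of functions $\sum f_{lm}\omega_1^l\omega_2^m$ with norm
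$\sum\mu_l\mu_m|f_{lm}|$. For $\psi=\omega^k$, $k>0$, we have
$J=i(\omega_1+\omega_2)\sum_{l=0}^{k-1}\omega_1^l\omega_2^{k-1-l}$, and $k<0$
follows by conjugation. Hence in general the norm of $J$ is at most
$2\|\psi\|_5$, and the mean of $J$ in $\theta_2$ is $-\tilde\psi(\theta_1)$. Now
$$\frac{e^{i\varphi(\theta_1)}-e^{i\varphi(\theta_2)}}{\omega_1-\omega_2}
=e^{i(\psi_1+\psi_2)/2p}\Big(\cos\delta+\frac J{2p}\,\frac{\sin\delta}\delta\Big)
=e^{G(\theta_1,\theta_2)},$$
where $G$ is symmetric and, in the norm of the algebra,
$$G=\frac{i(\psi_1+\psi_2)+J}{2p}-\frac{(\psi_1-\psi_2)^2+J^2}{8p^2}+O_\prec(p^{-3}).$$
The numerator of the second term is
$4|\psi_1-\psi_2|^2/|\omega_1-\omega_2|^2$, whose mean is $8\En(\psi)$ by
Parseval's identity. So the Fourier coefficients $G_{lm}$ and the function
$\ell=\sum_{l\ne0}G_{l0}\omega^l$ satisfy
$$p^2G_{00}=-\En(\psi)+O_\prec(p^{-1}),\quad
\|2p\ell-i\psi+\tilde\psi\|_2\prec p^{-1},\quad
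\sum\mu_l\mu_m|G_{lm}|\prec p^{-1}.$$
Also $G(\theta,\theta)=i\psi/p+\log(1+\psi'/p)$ has norm $O_\prec(p^{-1})$ and
mean $O_\prec(p^{-2})$.

By Andr\'eief's identity,
$$Z(T)=\frac1{p!}S^{\otimes p}\Big[\prod_je^{g(\theta_j)}
\prod_{j<k}\big(e^{i\varphi(\theta_j)}-e^{i\varphi(\theta_k)}\big)^2\Big].$$
Put $g_1=g+2p\ell-G(\theta,\theta)$, $b=g_1-\hat g_1(0)$ and
$d=p^2G_{00}+p\hat g_1(0)$. These satisfy the stated estimates. With
$t_l=\sum_j\omega_j^l$, the function in brackets equals
$$e^d\prod_je^{b(\theta_j)}\prod_{j<k}(\omega_j-\omega_k)^2\;
\exp\Big(\sum_{l,m\ne0}G_{lm}t_lt_m\Big).$$
We linearize the last exponent by the Hubbard--Stratonovich transformation. Let
$\zeta_{lm}$ be independent standard complex Gaussians and, with any choice of
the square roots,
$$\eta=\sum_{l,m\ne0}\sqrt{\mu_l\mu_mG_{lm}}\;
\Big(\zeta_{lm}\frac{\omega^l}{\mu_l}+\bar\zeta_{lm}\frac{\omega^m}{\mu_m}\Big).$$
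Then $E\|\eta\|_*^2\le2\sum\mu_l\mu_m|G_{lm}|\prec p^{-1}$ and
$E\prod_je^{\eta(\theta_j)}=\exp(\sum_{l,m\ne0}G_{lm}t_lt_m)$. Like every
centered Gaussian vector in a Hilbert space, $\eta$ satisfies
\begin{equation}\label{gauss}
E\exp(\lambda\|\eta\|_*^2)\le\sqrt2\qquad\mbox{if }\ 4\lambda E\|\eta\|_*^2\le1 .
\end{equation}
In particular $Ee^{p\|\eta\|_0}<\infty$, so $E_\eta$ commutes with
$S^{\otimes p}$. A second use of Andr\'eief's identity gives (\ref{hs}). $\Box$

\medskip
Lemma \ref{growth} and (\ref{gauss}) also show that, if $H(S)$ is invertible,
\begin{equation}\label{crude}
E_\eta|Z(e^{b+\eta}S)/Z(S)|^2\le\exp\big(O_\prec(\log^2\Lambda(S))\big).
\end{equation}
The main result follows by combining the last two lemmas.

\begin{theorem}\label{szego}
Let $w$ be positive and $C^\infty$, and even in the real case. Let $c_k$ be the
Fourier coefficients of $\log w$ and let $\delta>0$. For each $p$, a noise with
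density $w$ and a white noise can be defined on one probability space so that
$$E\Big|L_p(w)-L_p(1)-pc_0-\frac12\sum_{k\ge1}k|c_k|^2\Big|\le Cp^{-1/4+\delta}.$$
The constant depends only on $\delta$ and on bounds for finitely many
derivatives of $\log w$. In particular
$$EL_p(w)=EL_p(1)+pc_0+\frac12\sum_{k\ge1}k|c_k|^2+O(p^{-1/4+\delta}).$$
\end{theorem}

\pf Multiplying $w$ by a constant we can assume $c_0=0$. Put
$v=\frac12\log w$, so that $2\En(v)=\frac12\sum k|c_k|^2$. Take $x$ and
$S=e^xW$ from Lemma \ref{flat}. Let $V$ and $X$ be the Fourier partial sums of
$v$ and $x$ of degrees $N$ and $N^2$. Then $\|V\|_0,\|X\|_0\le C$ and
\begin{equation}\label{trunc}
\sup|v-V|+\sup|x-X|+|\En(v)-\En(V)|\le Cp^{-20}.
\end{equation}
We shall construct from $W$ a noise $T_w$ with density $w$ such that
\begin{equation}\label{goal}
E\,\big|\log|Z(T_w)/Z(S)|-\En(v)+\En(\re X)\big|\prec p^{-1/4}.
\end{equation}
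Since $S$ and $X$ do not depend on $w$, the theorem follows by comparing
(\ref{goal}) with its case $w=1$ and taking $\varepsilon$ small.

{\it The change of variable.} Let $\psi$ be the real trigonometric polynomial of
mean zero with $\tilde\psi=V-\re X$, and put
$$\varphi=\theta+\psi/p,\quad g=V\circ\varphi+\tfrac12\log\varphi'-\re X-i\psi,
\quad T(f)=S(e^g\,f\circ\varphi).$$
If $f$ is a trigonometric polynomial of degree at most $N^2$ with
$\|f\|_0\prec1$, and $\|y\|_5\prec1$, then in the norm $\|\cdot\|_5$
\begin{equation}\label{comp}
f(\theta+y/p)=\sum_k\hat f(k)\omega^ke^{iky/p}=f+f'y/p+O_\prec(p^{-2}).
\end{equation}
So Lemma \ref{change} applies. As
$g+i\psi-\tilde\psi=V\circ\varphi-V+\frac12\log\varphi'$, it gives
$\|b\|_*\prec p^{-1}$ and $d=\int V'\psi-\En(\psi)+O_\prec(p^{-1})$. By
Parseval's identity
$$\int V'\psi=2\re\sum_{k\ge1}k\hat V(k)\overline{\hat{\tilde\psi}(k)},\qquad
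\En(\psi)=\En(\tilde\psi).$$
Completing the square,
\begin{equation}\label{d}
d=\En(V)-\En(\re X)+O_\prec(p^{-1}).
\end{equation}

Let $O$ be the operator (\ref{unit}) with $\chi=\im X-\psi$. In the real case
$V$ and $\re X$ are even and $\im X$ is odd, so $\varphi$ and $\chi$ are odd.
Hence $T_w(f)=W(O(e^vf))$ is a noise with density $w$. On the other hand
$$T(f)=W\big(e^{x-X}O(e^Vf)\big).$$
Thus $T$ is also a noise, and the densities of $S,T,T_w$ lie between two positive
constants. By (\ref{trunc}) the entries of $D=H(T)-H(T_w)$ have standard
deviation $O(p^{-20})$. With $\Lambda=\max\{\Lambda(T),\Lambda(T_w)\}$,
$$\big|\log|Z(T)/Z(T_w)|\big|\le p\log(1+\Lambda\|D\|)\le4p(\Lambda\|D\|)^{1/4}.$$
By (\ref{tail}) and the Cauchy--Schwarz inequality the right side has
expectation $O(1/p)$. In view of (\ref{d}), it remains to show that
$R=e^{-d}Z(T)/Z(S)$ satisfies $E|\log|R||\prec p^{-1/4}$.

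{\it The good event.} Suppose that $S$ has the properties of Lemma \ref{flat}.
By (\ref{hs}),
$$|R-1|\le E_\eta\,|Z(e^{b+\eta}S)/Z(S)-1| .$$
By (\ref{flateq}), the part where $\|b+\eta\|_*\le p^{-1/3}$ contributes
$O_\prec(p^{1/4}p^{-1/2})$. By (\ref{gauss}), the other part has probability at
most $C\exp(-p^{0.3})$, so by (\ref{crude}) it contributes $O(1/p)$. Hence
$|\log|R||\prec p^{-1/4}$ on this event.

{\it The exceptional event.} By (\ref{crude}) we always have
$\log|R|\le O_\prec(\log^2\Lambda(S))$. For a lower bound we exchange the roles
of $S$ and $T$. Write $\varphi^{-1}=\theta+\psi^*/p$. Then $\psi^*$ is the fixed
point of $y\mapsto-\psi(\theta+y/p)$. By the series in (\ref{comp}), this map is
a contraction of the set of real $y$ with $\|y+\psi\|_5\le1$. Hence
$\|\psi^*\|_5\prec1$, and $\int\psi^*=-\int\psi\varphi'=0$. We have
$S(f)=T(e^{g^*}f\circ\varphi^{-1})$ with
$$g^*=-g\circ\varphi^{-1}=-V-\tfrac12\log(1+\psi'\circ\varphi^{-1}/p)
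+(\re X+i\psi)\circ\varphi^{-1}.$$
By (\ref{comp}), $\|g^*\|_2\prec1$ and $\int g^*\prec p^{-1}$. So Lemma
\ref{change} applies to $\psi^*,g^*$, with a constant $d^*\prec1$, and
(\ref{crude}) gives $-\log|R|\le O_\prec(\log^2\Lambda(T))$. Altogether
$$|\log|R||\prec\log^2\Lambda(S)+\log^2\Lambda(T).$$
By (\ref{tail}), the integral of the right side over an event of probability
$O_\prec(p^{-1/4})$ is $O_\prec(p^{-1/4})$. This proves (\ref{goal}). $\Box$

\medskip
In the complex case one inequality survives without any smoothness. Put
$\Phi_p(w)=EL_p(w)-EL_p(1)$. It is a Gaussian integral, and therefore a smooth
function of the covariance matrix of $a_0,\dots,a_{2p-2}$ as long as this matrix
is positive definite. In the complex case it is invariant under rotations of
$w$, since $a_k\mapsto e^{ik\alpha}a_k$ does not change $|\det U_0|$.

\begin{corollary}
In the complex case, if $\log w$ is bounded and measurable, then
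$$\liminf_{p\to\infty}\,(\Phi_p(w)-pc_0)\ge\frac12\sum_{k\ge1}k|c_k|^2 .$$
\end{corollary}

\pf For bounded real $f,f_1$, the function
$t\mapsto E\log|Z(e^{(f+tf_1)/2}W)|^2$ is subharmonic in $t\in\mathbb C$ and
depends only on $\re t$. Hence $f\mapsto\Phi_p(e^f)$ is convex. The Fej\'er mean
$f_n$ of $\log w$ is an average of rotations of $\log w$, so
$\Phi_p(w)\ge\Phi_p(e^{f_n})$. Apply Theorem \ref{szego} to $e^{f_n}$ and let
$n\to\infty$. $\Box$

\medskip
\noindent\underline{Remark.} For such $w$, the condition $\sum k|c_k|^2<\infty$
of the classical theorem is therefore necessary for a finite limit. We do not
know whether it is sufficient.

\section{The distribution of the determinant}

We realize the white noise matrices of all orders on one probability space. Let
$B$ be a complex white noise on the real line. For an interval $I$ with integer
endpoints and length $n$, let $V_I\subset L^2(\mathbb R)$ be the space with
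orthonormal basis
$$\phi_k(x)=n^{-1/2}e^{2\pi ikx/n}1_I(x),\qquad 0\le k<n .$$
The matrix $[B(\phi_j\phi_k)]$ is $n^{-1/2}$ times the $n\times n$ Hankel matrix
of a complex white noise. Its singular values do not depend on the choice of the
orthonormal basis. Put $Y_I=\log|\det[B(\phi_j\phi_k)]|^2$. Then $Y_I$ has the law
of $L_n(1)-n\log n$, and intervals with disjoint interiors give independent
variables. Let $\Pi_I$ be the orthogonal projection onto $V_I$.

\begin{lemma}\label{rank}
Let an integer point divide $I$ into two intervals $I_1,I_2$. Then
$\Pi_I-\Pi_{I_1}-\Pi_{I_2}$ is the sum of an operator of rank at most
$C\log^2n$ and an operator of norm at most $n^{-20}$.
\end{lemma}

\pf With $t=x-y$, the kernel of $\Pi_I$ on $I\times I$ is
$$(e^{2\pi it}-1)\,k_n(t),\qquad k_n(t)=\frac1{n(e^{2\pi it/n}-1)},$$
and it has modulus at most $1$. For $0<r\le n$, the function
$k_n(t)-1/(2\pi it)$ is analytic and bounded by $C/r$ in the region
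$|\re t|\le n-r/2$, $|\im t|\le r/2$.

The kernel of the difference is $(e^{2\pi it}-1)k(x,y)$, where
$k=k_n(t)-k_{|I_j|}(t)$ if $x,y$ lie in the same $I_j$, and $k=k_n(t)$ otherwise.
Let $x_0\in I_j$ be at distance $r$ from the endpoints of $I_j$. For every
$y\in I$, $k(\cdot,y)$ extends analytically to $|x-x_0|\le r/2$, with the bound
$C/r$. Indeed, in the first case the poles at $t=0$ cancel, and in the second
$|\re t|\ge r/2$. On $|x-x_0|\le r/4$, the first $m$ terms of the Taylor series
in $x$ approximate $k$ within $C2^{-m}/r$. After multiplication by
$e^{2\pi it}-1$ they give a kernel of rank at most $2m$.

The set where $r\ge n^{-50}$ can be partitioned into $O(\log n)$ intervals of
this kind. The remaining values of $x$ give a kernel of Hilbert--Schmidt norm at
most $4n^{-49/2}$. Taking for $m$ a large multiple of $\log n$ proves the lemma.
$\Box$

\begin{lemma}\label{add}
In the situation of Lemma \ref{rank},
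\begin{equation}\label{addeq}
\|Y_I-Y_{I_1}-Y_{I_2}\|_{L^4}\le C\log^3n .
\end{equation}
Moreover, for every $p$ and $m=\lfloor p/2\rfloor$, a real white noise can be
coupled with $B$ so that its log-determinant $L_p^{\mathbb R}(1)$ satisfies
\begin{equation}\label{realeq}
\|L_p^{\mathbb R}(1)-p\log p-2Y_{[0,m]}\|_{L^4}\le C\log^3p .
\end{equation}
\end{lemma}

\pf Let $A$ and $A'$ be the matrices of the form $(f,g)\mapsto B(fg)$ in
orthonormal bases of $V_I$ and of $V'=V_{I_1}\oplus V_{I_2}$. The second one is
block diagonal, so $\log|\det A'|^2=Y_{I_1}+Y_{I_2}$. Let $\Lambda$ be the
largest of the norms of $A$, $A'$ and their inverses. By Lemma \ref{small},
$Prob\{\Lambda\ge n^3t\}\le C/t$.

Let $\Pi'$ be the projection onto $V'$. By Lemma \ref{rank} there are
$r\le C\log^2n$ and orthonormal $f_1,\dots,f_{n-r}\in V_I$ such that
$f'_j=\Pi'f_j$ satisfies $\|f_j-f'_j\|_{L^2}\le n^{-20}$. Put $G=[B(f_jf_k)]$ and
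$G'=[B(f'_jf'_k)]$. In a suitable basis $G$ is a principal submatrix of $A$, so
$s_{j+2r}(A)\le s_j(G)$. Since $\Pi'$ is a contraction, $s_j(G')\le s_j(A')$. By
Lemma \ref{inter},
$$\log|\det A|-\log|\det A'|\le4r\log\Lambda+n\log(1+\Lambda\|G-G'\|).$$
The first term has $L^4$ norm $O(\log^3n)$. For the second, note that
$\sup|f|\le\|f\|_{L^2}$ on $V_I$ and on $V'$. Hence
$\|f_jf_k-f'_jf'_k\|_{L^2}\le2n^{-20}$ and $E\|G-G'\|^2\le4n^{-38}$. Using
$\log(1+t)\le16t^{1/16}$, the $L^4$ norm of the second term is at most
$$16n\big(E\Lambda^{1/2}\;E\|G-G'\|^{1/2}\big)^{1/8}\le C .$$
The same argument with $V_I$ and $V'$ exchanged completes the proof of
(\ref{addeq}).

Next let $p=2m$ and $I=[-m,m]$. For $f\in L^2(I)$ put
$f^\#(x)=\overline{f(-x)}$ and
$$B^{\mathbb R}(f)=B(f1_{[0,m]})+\overline{B(f^\#1_{[0,m]})}.$$
This is a complex linear isometry into a Gaussian space, and its values on the
exponentials are real. So on $V_I$ it yields $p^{-1/2}$ times the Hankel matrix
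of a real white noise. On $V_{[0,m]}$ it yields the same matrix as $B$, and on
$V_{[-m,0]}$ the conjugate matrix. The preceding argument used only the isometry
and Lemma \ref{small}, so it gives (\ref{realeq}). For odd $p$, deleting the last
row and column changes $L_p^{\mathbb R}(1)$ by $O(\log p)$ in $L^4$, by Lemmas
\ref{small} and \ref{inter}. $\Box$

\begin{theorem}\label{clt}
Let $\nu=1$ in the complex case and $\nu=2$ in the real case. There are absolute
constants $\kappa$ and $\tau^2\ge1/2$ such that
$$EL_p(1)=p\log p+\kappa p+O(\log^3p),\qquad
\mathrm{Var}\,L_p(1)=\nu\tau^2p+O(\sqrt p\log^3p).$$
Let $w$ be as in Theorem \ref{szego}. Let $M_p$ be deterministic symmetric
matrices, real in the real case, with rank $o(\sqrt p/\log p)$ and norm bounded
by a power of $p$. Then
$$\frac{\log|\det(M_p+U_0)|^2-p(\log p+\kappa+c_0)}{\sqrt p}\ \Longrightarrow\ N(0,\nu\tau^2).$$
\end{theorem}

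\pf We begin with complex white noise and $M_p=0$. Let $m_n$ and $d_n$ be the
mean and the standard deviation of $Y_{[0,n]}$. By (\ref{addeq}) and independence,
\begin{equation}\label{rec}
|m_{n+l}-m_n-m_l|+\big|d_{n+l}-(d_n^2+d_l^2)^{1/2}\big|\le C\log^3(n+l).
\end{equation}
Taking $l=n$ and doubling repeatedly, we find that the limits
$m^*_n=\lim_j2^{-j}m_{2^jn}$ and $d^*_n=\lim_j2^{-j/2}d_{2^jn}$ exist, and
$$|m_n-m^*_n|+|d_n-d^*_n|\le C\sum_{j\ge1}2^{-j/2}\log^3(2^jn)\le C\log^3(2n).$$
Applying (\ref{rec}) to $2^jn$ and $2^jl$ shows that $m^*_n$ and $(d^*_n)^2$ are
additive in $n$. So $m^*_n=\kappa n$ and $d^*_n=\tau\sqrt n$, which gives the two
expansions.

The determinant is homogeneous of degree $p$ in $a=(a_0,\dots,a_{2p-2})$. Hence
$L_p(1)$ is the sum of $p\log\|a\|^2$ and an independent function of $a/\|a\|$.
As $\|a\|^2$ is a gamma variable of shape $2p-1$, we get
$d_p^2\ge p^2\Psi'(2p-1)\ge p/2$, where $\Psi$ is the digamma function. Thus
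$\tau^2\ge1/2$.

Let $e_n=\|Y_{[0,n]}-m_n\|_{L^4}$. For $n\ge2$, $j=\lfloor n/2\rfloor$ and
$l=n-j$, (\ref{addeq}) gives
$$e_n\le(e_j^4+e_l^4+6d_j^2d_l^2)^{1/4}+C\log^3n\le(e_j^4+e_l^4)^{1/4}+C\sqrt n .$$
Since $j^2+l^2\le\frac59n^2$, induction gives $e_n\le C\sqrt n$. Now divide
$[0,p]$ into $q=\lfloor p^{1/4}\rfloor$ intervals whose lengths differ by at most
one. By (\ref{addeq}), $Y_{[0,p]}$ differs from the sum of the $q$ corresponding
independent variables by $O(q\log^3p)=o(\sqrt p)$ in $L^4$. Their variances add up
to $(\tau^2+o(1))p$ and their fourth central moments add up to $O(p^2/q)$.
Lyapunov's theorem gives the normal limit.

The statements for real white noise follow from (\ref{realeq}). The normal limit
for general $w$ follows from Theorem \ref{szego}. Finally, by Lemmas \ref{small}
and \ref{inter}, adding $M_p$ changes the log-determinant by
$O(\mathrm{rank}(M_p)\log p)=o(\sqrt p)$ in $L^1$. $\Box$

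\section{The condensed density of the pencil}

In this section the noise is complex. For $|z|\ne1$ put $z_*=z$ if $|z|<1$ and
$z_*=1/\bar z$ if $|z|>1$.

\begin{theorem}\label{cond}
Let $w$ be positive and $C^\infty$, and let $\delta>0$. Locally uniformly for
$|z|\ne1$,
$$p\,(u_p(z)-u_p(0))=2p\log^+|z|-\frac12\log(1-|z_*|^2)
-\re\sum_{k\ge1}c_kz_*^k+O(p^{-1/4+\delta}).$$
Consequently, vaguely as measures on the complement of the unit circle,
$$p\,h_p(z)\ \longrightarrow\ \frac1{2\pi(1-|z|^2)^2}.$$
Moreover, for fixed $z$ with $|z|\ne1$,
$$\frac{\log|P(z)|^2-p(\log p+\kappa+c_0+2\log^+|z|)}{\sqrt p}\ \Longrightarrow\ N(0,\tau^2),$$
and this last limit is unchanged if a fixed signal
$\sum_{j=1}^{p^*}b_j\xi_j^k$ with $|\xi_j|\le1$ is added to $a_k$.
\end{theorem}

\pf The function $\log|\omega-z|^2$ has mean $2\log^+|z|$, and its $k$-th Fourier
coefficient is $-\bar z_*^k/k$ for $k\ge1$. By (\ref{pot}) and Theorem
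\ref{szego}, the left side of the first formula equals
$$2p\log^+|z|+\frac12\sum_{k\ge1}k\left(|c_k-\bar z_*^k/k|^2-|c_k|^2\right)
+O(p^{-1/4+\delta}).$$
Expanding the square gives the first formula. All its main terms except
$-\frac12\log(1-|z_*|^2)$ are harmonic off the circle, and taking Laplacians gives
the second. The third is Theorem \ref{clt} for the density $|\omega-z|^2w$. The
signal adds to $U_1-zU_0$ a symmetric matrix of rank at most $p^*$ and norm
$O(p)$. $\Box$

\medskip
\noindent\underline{Remark.} For $r<1$, the expected number of generalized
eigenvalues of the pure noise pencil in $|z|\le r$ tends to $r^2/(2(1-r^2))$, for
every smooth positive $w$. This is half the corresponding number for the zeros of
a power series with independent standard complex Gaussian coefficients \cite{pv}.

\medskip
When the change of variable is a M\"obius map, no Gaussian average is needed. This
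gives an exact formula for finite $p$, and an independent check of the constant
$1/2$.

\begin{proposition}
For complex white noise and every $p$,
$$h_p(0)=\frac1{\pi(2p-1)}.$$
\end{proposition}

\pf For $|z|<1$ take in (\ref{unit}) $\chi=0$ and
$e^{i\varphi}=(\omega-z)/(1-\bar z\omega)$, so that
$\varphi'=(1-|z|^2)/|1-\bar z\omega|^2$. With
$\pi_j=(\omega-z)^j(1-\bar z\omega)^{p-1-j}$,
$$O(\omega^{j+k})=\frac{(1-|z|^2)^{1/2}}{|1-\bar z\omega|\,(1-\bar z\omega)^{2p-2}}\;\pi_j\pi_k .$$
The change of basis from the monomials to the $\pi_j$ is the $(p-1)$-th symmetric
power of a $2\times2$ matrix of determinant $1-|z|^2$. Its determinant is
therefore $(1-|z|^2)^{p(p-1)/2}$. As $W\circ O$ is a white noise,
\begin{equation}\label{mob}
\Phi_p\big(|\omega-z|^{-2(2p-1)}\big)=-p(2p-1)\log(1-|z|^2).
\end{equation}
The functional $f\mapsto\Phi_p(e^f)$ is smooth and rotation invariant, so its
differential at $0$ vanishes on functions of mean zero. Now $\log|\omega-z|^2$ has
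mean zero and equals $-2\re(\bar z\omega)+O(|z|^2)$. Hence there is a constant $c$
such that, for every fixed real $s$,
$$\Phi_p(|\omega-z|^{2s})=c\,s^2|z|^2+O(|z|^3).$$
By (\ref{mob}), $c=p/(2p-1)$. For $s=1$ this says that the smooth function $u_p$
satisfies $u_p(z)-u_p(0)=|z|^2/(2p-1)+O(|z|^3)$, and the result follows. $\Box$

\end{document}
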